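# LIMITING SUBJETS OF SUMS AND OF COMPOSITIONS WITH LIPSCHITZ MAPS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The sum and chain rules of Ioffe and Penot for limiting second order subjets of lower semicontinuous functions on Euclidean spaces are strengthened in two ways. First, the inner map of the chain rule may be Lipschitz instead of $C^1$, its derivative being replaced by an element of Clarke's generalized Jacobian. Second, the qualification conditions are replaced by strictly weaker ones, consisting of an index condition and a general position condition. Under these the sum rule is exact, and the chain rule holds up to an arbitrarily small multiple of the identity. This error is unavoidable in general and is absent under the original condition. For semialgebraic data, after a generic translation, the new conditions hold at every point of the domain and the sum rule is an equality. The original conditions are not generic in this sense.

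## 1. INTRODUCTION

Second order subjets came to nonsmooth analysis from the theory of viscosity solutions [6]. They record the quadratic polynomials that support a function from below, and their limits serve as a robust substitute for the gradient and the Hessian. An approximate, or fuzzy, sum rule for them holds for all lower semicontinuous (l.s.c.) functions on a Euclidean space [7], [12]. The exact rules for sums and compositions are the main theorems of Ioffe and Penot [12, Theorems 5.1 and 5.5]. They require qualification conditions on singular limits of "efficient" subhessians. Eberhard and Wenczel [10] later weakened the qualification by changing the notion of efficiency, and the calculus was carried over to Riemannian manifolds in [1].

Two restrictions in [12] concern us here. The cojet that appears in the chain rule is defined for nonsmooth maps, but the rule is proved only for maps of class $C^1$. And the qualification conditions exclude very simple situations: the one for sums fails for the functions $|\xi|$ and $|\eta|$ on the plane, whatever norm is used to define efficiency.

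We relax both restrictions. The fuzzy chain rule holds for every l.s.c. outer function and every Lipschitz inner map (Theorem 3.4). The exact chain rule of [12] holds for Lipschitz maps when its qualification condition is imposed on all elements of the generalized Jacobian (Proposition 6.2). More generally, Theorems 5.1 and 5.4 give limiting sum and chain rules under strictly weaker conditions, the chain rule then having an arbitrarily small error. The new conditions can be verified from partial smoothness in complementary directions. For l.s.c. semialgebraic functions they hold everywhere after a generic translation, and the limiting subjet is then additive. No convexity or prox-regularity is assumed.

As in [12], we first prove a fuzzy rule and then pass to the limit. The difference is that we use Rockafellar's generalized quadratic forms, which may take the value $+\infty$, and return to matrices only at the end. Infinite positive curvature then causes no loss of compactness. The same device handles Lipschitz maps: a form attached to the graph of such a map is finite only along directions in which the map has a linear derivative.

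## 2. DEFINITIONS AND BASIC FACTS

The spaces $X,Y,Z$ are finite-dimensional and Euclidean, with inner product $(\cdot|\cdot)$. We write $L_s(X)$ for the symmetric operators on $X$ and identify $A\in L_s(X)$ with the function $A[h]=(Ah|h)$. Inequalities between functions are pointwise. Functions take values in $\mathbb R\cup\{\infty\}$, and $\delta_S$ is the indicator of a set $S$. The notation $u\to_f x$ means that $u\to x$ and $f(u)\to f(x)$.

We repeatedly use the following observation. If each $f_i$ is l.s.c. and finite at $x_i$, and $u_{i,n}\to x_i$, then

$$\limsup_n\sum_i f_i(u_{i,n})\le\sum_i f_i(x_i)\quad\Longrightarrow\quad f_i(u_{i,n})\to f_i(x_i)\ \text{ for all } i.\tag{1}$$

**Definition 2.1** ([12]). Let $f(x)$ be finite. The *Fréchet subjet* $\partial^2_-f(x)$ consists of the pairs $(x^*,A)\in X\times L_s(X)$ with

$$f(x+h)\ge f(x)+(x^*|h)+\tfrac12A[h]+o(\|h\|^2).$$

The *limiting subjet* of $f$ and the *cojet* of a continuous map $F:X\to Y$ are the outer limits

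$$\bar\partial^2f(x)=\limsup_{u\to_f x}\partial^2_-f(u),\qquad \bar D^2F(y^*,x)=\limsup_{(u,z^*)\to(x,y^*)}\partial^2_-(z^*\circ F)(u).$$

A *form* on $X$ is a function $q=B+\delta_L$, where $B\in L_s(X)$ and $L=\operatorname{dom}q$ is a linear subspace. Its *index* $\operatorname{ind}q$ is the largest dimension of a subspace on which $q$ is negative definite. We put

$$\mu(q)=\min\{r\ge0:\ q\ge-rI\}.$$

Convergence of forms and of second order difference quotients means epi-convergence [18, Chapter 7] unless stated otherwise. Thus $\varphi_n\to\varphi$ if $\liminf\varphi_n(h_n)\ge\varphi(h)$ whenever $h_n\to h$ (the *lower inequality*), and each $h$ has a *recovery sequence* $h_n\to h$ with $\varphi_n(h_n)\to\varphi(h)$.

**Lemma 2.2.** *A sequence of forms with $\mu(q_n)$ bounded has a subsequence converging to a form. If forms $q_n$ converge to a form $q$ with domain $L$, then:*

(a) *$\mu(q_n)\to\mu(q)$;*

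(b) *for each $B\in L_s(X)$ with $B\le q$ there are $\varepsilon_n\to0$ with $B-\varepsilon_nI\le q_n$;*

(c) *along a subsequence, there are orthogonal operators $U_n\to I$ such that $q_n\circ U_n$ is finite on $L$ and tends to $q$ uniformly on bounded subsets of $L$;*

(d) *along a subsequence, there are $t_n\downarrow0$ with $t_nq_n\to\delta_L$.*

*Proof.* Write $q_n=\sum_j\lambda_{j,n}(b_{j,n}|\cdot)^2$, where $(b_{j,n})_j$ is an orthonormal basis, $\lambda_{j,n}\in(-\infty,\infty]$, and $\infty\cdot0=0$. If $\mu(q_n)$ is bounded, we may pass to a subsequence with $b_{j,n}\to b_j$ and $\lambda_{j,n}\to\lambda_j\in(-\infty,\infty]$. Define $U_n$ by $U_nb_j=b_{j,n}$. Then $q_n\to\sum_j\lambda_j(b_j|\cdot)^2$, because the lower inequality holds term by term and $(U_nh)$ is a recovery sequence for $h$.

Now let $q_n\to q$. Then $\mu(q_n)$ is bounded. Otherwise a subsequence would admit $h_n\to0$ with $q_n(h_n)=-1$, whereas $q(0)=0$. So the preceding description applies within every subsequence, which gives (a) and (c). For (d), choose $t_n\downarrow 0$ so slowly that $t_n\lambda_{j,n}\to\infty$ whenever $\lambda_j=\infty$. For (b), apply (a) to $q_n-B$. $\square$

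For $f(u)$ finite and $t>0$, set

$$\Delta_tf(u,u^*)(h)=2t^{-2}\big(f(u+th)-f(u)-t(u^*|h)\big).$$

**Definition 2.3.** A pair $(u^*,q)$, with $q$ a form, is a *quadratic jet* of $f$ at $u$ if $\Delta_tf(u,u^*)\to q$ as $t\downarrow0$. The set of these pairs is $\mathcal Jf(u)$. The *bundle* $\mathcal Qf(x)$ consists of the pairs $(x^*,q)$, with $q$ a form, that are limits of $(u_n^*,q_n)\in\mathcal Jf(u_n)$ with $u_n\to_f x$.

Up to a factor $\frac12$, this is the quadratic bundle of Rockafellar [17], in the version used in [13].

**Proposition 2.4.** (a) *If $(u^*,q)\in\mathcal Jf(u)$, then $(u^*,A)\in\partial_-^2f(u)$ if and only if $A\le q$. In particular, $u^*$ is a Fréchet subgradient of $f$ at $u$.*

(b) *If $(x^*,q)\in\mathcal Qf(x)$ and $A\le q$, then $(x^*,A)\in\bar\partial^2f(x)$.*

(c) *Adding a quadratic polynomial $\psi$ to $f$ translates $\mathcal Jf(u)$ by $(\nabla\psi(u),\nabla^2\psi)$.*

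(d) *The quadratic jets of $(u_1,\dots,u_k)\mapsto\sum_if_i(u_i)$ are the pairs $((u_i^*)_i,Q)$ with $Q(h_1,\dots,h_k)=\sum_iq_i(h_i)$ and $(u_i^*,q_i)\in\mathcal Jf_i(u_i)$.*

*Proof.* In (a), necessity follows by taking recovery sequences. If $(u^*,A)\notin\partial^2_-f(u)$, there are $\varepsilon>0$, $t_n\downarrow0$ and unit vectors $h_n\to h$ with $\Delta_{t_n}f(u,u^*)(h_n)\le A[h_n]-\varepsilon$. Hence $q(h)<A[h]$. Assertion (b) follows from (a) and Lemma 2.2(b), and (c) is immediate.

In (d), the indicated pairs are clearly quadratic jets. Conversely, let $((u_i^*)_i,Q)$ be a quadratic jet, and let $q_i$ be the restriction of $Q$ to the $i$th factor. Vectors with a single nonzero component give the lower inequality for $\Delta_tf_i(u_i,u_i^*)$ and $q_i$. Along a recovery sequence for $(0,\dots,h_i,\dots,0)$, the terms with $j\ne i$ therefore have nonnegative lower limits. So its $i$th components form a recovery sequence for $h_i$. Thus $(u_i^*,q_i)\in\mathcal Jf_i(u_i)$, and uniqueness of the limit identifies $Q$. $\square$

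The next lemma converts inequalities between forms into identities between matrices.

**Lemma 2.5.** *Let $A\in L_s(X)$.*

(a) *If $q_1,\dots,q_k$ are forms with $A\le\sum_iq_i$, then $A=\sum_iA_i$ for some $A_i\in L_s(X)$ with $A_i\le q_i$.*

(b) *Let $c$ and $q$ be forms on $X$ and $Y$, let $T:X\to Y$ be linear, and suppose $A\le c+q\circ T$. For each $\varepsilon>0$ there are symmetric operators $C\le c$ and $B\le q$ with $A-\varepsilon I=C+T^*BT$. If $q$ is finite, $\varepsilon=0$ is allowed.*

*Proof.* (a) Write $q_i=B_i+\delta_{L_i}$ and $G=A-\sum_iB_i$. Let $P$ be the orthogonal projection onto $\bigcap_iL_i$, so that $PGP\le0$. Since $(\bigcap_iL_i)^\perp=\sum_iL_i^\perp$, we can write $I-P=\sum_iE_i$, where the linear operator $E_i$ has range in $L_i^\perp$. Put

$$K=\tfrac12G(I+P),\qquad Z_i=E_iK+K^*E_i^*.$$

Then $Z_i[h]=0$ for $h\in L_i$, and $\sum_iZ_i=G-PGP$. Take $A_1=B_1+Z_1+PGP$ and $A_i=B_i+Z_i$ for $i>1$.

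(b) Write $q=B_0+\delta_L$ and put $B_s=B_0+sP_{L^\perp}\le q$, where $P_{L^\perp}$ is the orthogonal projection onto $L^\perp$. The compact sets

$$\{h:\ \|h\|=1,\ c(h)+B_s[Th]\le A[h]-\varepsilon\}$$

decrease as $s\to\infty$ and have empty intersection. Choose $s$ for which the set is empty, and take $B=B_s$ and $C=A-\varepsilon I-T^*BT$. If $q$ is finite, take $B=q$ and $C=A-T^*BT$. $\square$

## 3. FUZZY CALCULUS OF QUADRATIC JETS

We begin with a version of the fuzzy sum rule of [7], [12] in which the summands are quadratic jets.

**Theorem 3.1.** *Let $f_1,\dots,f_k$ be l.s.c. near $x$ and finite at $x$, let $f=\sum_if_i$, and let $(x^*,A)\in\partial_-^2f(x)$. For each $\varepsilon>0$ there are points $u_i$ and jets $(u_i^*,q_i)\in\mathcal Jf_i(u_i)$ with $\|u_i-x\|<\varepsilon$, $|f_i(u_i)-f_i(x)|<\varepsilon$ and*

$$\Big\|\sum_iu_i^*-x^*\Big\|<\varepsilon,\qquad\sum_iq_i\ge A-\varepsilon I.$$

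The proof combines the usual penalization with the following lemma, which adapts ideas from [6, Appendix] and [16].

**Lemma 3.2.** *Let $\varphi$ be l.s.c. near $\bar w\in Z$, with a finite strict local minimum at $\bar w$. Then there are $w$ and $(p,Q)\in\mathcal J\varphi(w)$ such that $Q\ge0$ and $(w,\varphi(w),p)$ is arbitrarily close to $(\bar w,\varphi(\bar w),0)$.*

*Proof.* Take a closed ball $\mathbb B$ about $\bar w$ on which $\varphi$ is l.s.c. and has $\bar w$ as its only minimizer. The function

$$\psi(p)=\max_{w\in\mathbb B}\big((p|w)-\varphi(w)\big)$$

is finite and convex. Choose a maximizer $w(p)$, so that $w(p)\in\partial\psi(p)$. Since

$$\varphi(\bar w)\le\varphi(w(p))\le\varphi(\bar w)+(p|w(p)-\bar w),$$

we have $w(p)\to_\varphi\bar w$ as $p\to0$.

By Alexandrov's theorem [6, Appendix], a finite convex function has a second order Taylor expansion at almost every point. Fix a small $p$ at which $\psi$ has such an expansion. Its gradient there is $w=w(p)\in\operatorname{int}\mathbb B$; denote its Hessian by $H\ge0$. The function

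$$Q(h)=\sup_z\big(2(z|h)-H[z]\big)$$

is a nonnegative form whose domain is the range of $H$, and $Q(Hz)=H[z]$. For $w+th\in\mathbb B$, the definition of $\psi$ gives

$$\Delta_t\varphi(w,p)(h)\ge2(z|h)-\Delta_t\psi(p,w)(z),\tag{2}$$

with equality when $h=h_t:=t^{-1}(w(p+tz)-w)$. Since $\Delta_t\psi(p,w)(z)\to H[z]$ for each $z$, (2) yields the lower inequality for $Q$.

The vector $h_t$ is a subgradient at $z$ of the convex function $\frac12\Delta_t\psi(p,w)$. When finite convex functions converge pointwise to a differentiable function, their subgradients at a given point converge to its gradient [15, Theorem 24.5]. Hence $h_t\to Hz$. The equality case of (2) gives $\Delta_t\varphi(w,p)(h_t)\to H[z]=Q(Hz)$, which supplies the recovery sequences. $\square$

*Proof of Theorem 3.1.* We may assume that $x=0$ and $f_i(0)=0$. Subtract $(x^*|u)+\frac12(A-\frac\varepsilon2I)[u]$ from $f_1$. Then there is a closed ball $\mathbb B$ about $0$ on which the $f_i$ are l.s.c. and $f(u)>0$ for $u\ne0$. By Proposition 2.4(c), it suffices to find jets with $\sum_iq_i\ge-\frac\varepsilon2I$ for which $u_i$, $f_i(u_i)$ and $\sum_iu_i^*$ are arbitrarily small.

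Let $w^n$ minimize over $\mathbb B^k$ the function

$$\varphi_n(w)=\sum_if_i(w_i)+n\sum_i\|w_i-w_1\|^2.$$

We have $\varphi_n(w^n)\le0$, and the $f_i$ are bounded below on $\mathbb B$. So each cluster point of $(w^n)$ has the form $(u,\dots,u)$ with $f(u)\le0$. Thus $w^n\to0$, and $f_i(w_i^n)\to0$ by (1).

Fix a large $n$ and apply Lemma 3.2 at $w^n$ to $\varphi_n+\frac{\varepsilon}{4k}\|\cdot-w^n\|^2$. We obtain a jet $(p,Q)$, with $p$ small and $Q\ge0$, at a point $(u_1,\dots,u_k)$ close to $w^n$. By (1), we can also take $f_i(u_i)$ close to $f_i(w^n_i)$. Removing the quadratic terms and using Proposition 2.4(c),(d) gives $(u_i^*,q_i)\in\mathcal Jf_i(u_i)$. The penalty $n\sum_i\|w_i-w_1\|^2$ is invariant under diagonal translations, so

$$\sum_iu_i^*=\sum_ip_i-\frac{\varepsilon}{2k}\sum_i(u_i-w_i^n),\qquad \sum_iq_i(h)=Q(h,\dots,h)-\frac\varepsilon2\|h\|^2.$$

These jets have the required properties. $\square$

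We turn to compositions. For a locally Lipschitz map $F:X\to Y$, Clarke's generalized Jacobian [5] is

$$\partial F(u)=\bigcap_{r>0}\overline{\operatorname{co}}\,\{F'(z):\ \|z-u\|<r,\ F\text{ is differentiable at }z\}.$$

The map $\partial F$ has nonempty values and closed graph, and it is locally bounded. Write $F_t(h)=t^{-1}(F(u+th)-F(u))$. We call $(u^*,c,T)$ a *quadratic cojet of $F$ at $u$ for $y^*$* if

$$(u^*,c)\in\mathcal J(y^*\circ F)(u),\qquad T\in\partial F(u),\qquad\lim_{t\downarrow0}F_t(h)=Th\ \text{ for }h\in\operatorname{dom}c.$$

Let $c_T$ be the form on $X\times Y$ that equals $c(h)$ at $(h,Th)$ and $\infty$ off the graph of $T$.

**Proposition 3.3.** *Let $F$ be Lipschitz near $u$. The quadratic jets of $\delta_{\operatorname{gph}F}$ at $(u,F(u))$ are exactly the pairs $((u^*,-y^*),c_T)$, where $(u^*,c,T)$ is a quadratic cojet of $F$ at $u$ for $y^*$.*

*Proof.* The second order difference quotient of $\delta_{\operatorname{gph}F}$ for $(u^*,-y^*)$, evaluated at $(h,h')$, is

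$$\Delta_t(y^*\circ F)(u,u^*)(h)\ \text{ if }h'=F_t(h),\qquad\infty\ \text{ otherwise}.\tag{3}$$

The maps $F_t$ have a common Lipschitz constant. So (3) shows directly that a quadratic cojet gives a quadratic jet.

Conversely, suppose that (3) converges to a form $Q$. If $Q(h,h')<\infty$, recovery sequences and the Lipschitz property show that $F_t(h)\to h'$. Hence the subspace $\operatorname{dom}Q$ is the graph of a linear map $T_0$, defined on a subspace $D\subset X$, and $F_t\to T_0$ pointwise on $D$.

Put $c(h)=Q(h,T_0h)$ on $D$ and $c=\infty$ elsewhere. Recovery sequences for $Q$ give recovery sequences for $c$. If $t_n\downarrow0$ and $h_n\to h$, then every subsequence has a further subsequence along which $F_{t_n}(h_n)$ tends to some $h'$. Along it,

$$\liminf_n\Delta_{t_n}(y^*\circ F)(u,u^*)(h_n)\ge Q(h,h')\ge c(h).$$

Thus $(u^*,c)\in\mathcal J(y^*\circ F)(u)$.

It remains to extend $T_0$ to an element of $\partial F(u)$. We may assume $D\ne\{0\}$. Let $K$ be the unit cube spanned by an orthonormal basis $(b_j)$ of $D$. By the theorems of Rademacher and Fubini, for small $t$ there is $z_t$ with $\|z_t-u\|\le t^2$ such that $F$ is differentiable at $z_t+th$ for almost every $h\in K$. Put

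$$T_t=\int_KF'(z_t+th)\,dh.$$

Integrating first in the direction $b_j$, we see that $T_tb_j$ differs by $O(t)$ from the mean of $F_t(h+b_j)-F_t(h)$ over the face $\{h\in K:(h|b_j)=0\}$. By dominated convergence, $T_tb_j\to T_0b_j$. Any cluster point of $T_t$ as $t\downarrow 0$ therefore extends $T_0$, and it belongs to $\partial F(u)$. $\square$

The following result extends [12, Theorem 3.4] from $C^1$ maps to Lipschitz maps.

**Theorem 3.4.** *Let $F$ be Lipschitz near $x$, let $g$ be l.s.c. near $y=F(x)$ and finite at $y$, and let $(x^*,A)\in\partial_-^2(g\circ F)(x)$. For each $\varepsilon>0$ there are $u\in X$, $v,w^*\in Y$ and*

$$(v^*,B)\in\partial^2_-g(v),\qquad(u^*,C)\in\partial^2_-(w^*\circ F)(u),\qquad T\in\partial F(u)$$

*such that $C+T^*BT=A-\varepsilon I$ and the numbers $\|u-x\|$, $\|v-y\|$, $|g(v)-g(y)|$, $\|u^*-x^*\|$, $\|v^*-w^*\|$ are less than $\varepsilon$.*

*Proof.* Following [12], consider on $X\times Y$ the functions

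$$g_1(u,v)=g(v),\qquad g_2=\delta_{\operatorname{gph}F}.\tag{4}$$

We have $(g_1+g_2)(u,v)\ge g(F(u))$, with equality on the graph of $F$. Therefore

$$(x^*,A)\in\partial^2_-(g\circ F)(x)\ \Longrightarrow\ ((x^*,0),A\oplus0)\in\partial_-^2(g_1+g_2)(x,F(x)).\tag{5}$$

Let $\ell$ be a Lipschitz constant of $F$ near $x$. Apply Theorem 3.1 with a sufficiently small tolerance $\varepsilon'<\varepsilon/(1+\ell^2)$. By Propositions 2.4(d) and 3.3, we obtain $(v^*,q)\in\mathcal Jg(v)$ and a quadratic cojet $(u^*,c,T)$ at $u$ for $w^*$. They satisfy the required estimates, and

$$c+q\circ T\ge A-\varepsilon'(1+\ell^2)I.$$

Now use Lemma 2.5(b) and Proposition 2.4(a). $\square$

## 4. SINGULAR BUNDLES AND NEUTRAL SUBSPACES

Two things can go wrong when $\varepsilon\to0$ in Theorem 3.1. The vectors $u_i^*$ or the negative parts of the $q_i$ may be unbounded. And the inequality for $\sum_i q_i$ may be lost in the limit, because the intersection of the domains may jump in dimension. This section provides the means to control both.

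**Definition 4.1.** The *singular bundle* $\mathcal Q_\infty f(x)$ consists of the pairs $(x^*,q)$, with $q$ a form, that are limits of $\lambda_n(u_n^*,q_n)$, where $\lambda_n\downarrow0$, $u_n\to_fx$ and $(u_n^*,q_n)\in\mathcal Jf(u_n)$.

For $F$ Lipschitz near $x$, the set $\mathcal QF(y^*,x)$ consists of the triples $(x^*,c,T)$, with $c$ a form, that are limits of quadratic cojets at points $u_n\to x$ for vectors $y_n^*\to y^*$.

Lemma 2.2(d) gives

$$(x^*,q)\in\mathcal Qf(x)\cup\mathcal Q_\infty f(x)\ \Longrightarrow\ (0,\delta_{\operatorname{dom}q})\in\mathcal Q_\infty f(x).\tag{6}$$

Lemma 2.2(b) and Proposition 2.4(a) give

$$(x^*,c,T)\in\mathcal QF(y^*,x),\ C\le c\ \Longrightarrow\ T\in\partial F(x),\ (x^*,C)\in\bar D^2F(y^*,x).\tag{7}$$

For the function $g_2$ in (4) and $y=F(x)$ we have

$$\mathcal Qg_2(x,y)=\mathcal Q_\infty g_2(x,y)=\{((x^*,-y^*),c_T):\ y^*\in Y,\ (x^*,c,T)\in\mathcal QF(y^*,x)\}.\tag{8}$$

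Indeed, the quadratic jets of an indicator form a cone, which gives the first equality. If $c_n\to c$ and $T_n\to T$, then $(c_n)_{T_n}\to c_T$. Conversely, if $(c_n)_{T_n}$ converges to a form and $(T_n)$ is bounded, then $\mu(c_n)$ is bounded, so $(c_n,T_n)$ has a convergent subsequence. Thus the second equality follows from Proposition 3.3.

**Definition 4.2.** The *excess* of subspaces $L_1,\dots,L_k$ of $X$ is

$$e(L_1,\dots,L_k)=\sum_i\operatorname{codim}L_i-\operatorname{codim}\bigcap_iL_i=\dim\Big\{(v_i)\in\prod_iL_i^\perp:\ \sum_iv_i=0\Big\}.$$

The subspaces are *transversal* if the excess is zero. They are in *general position* if they are transversal or their intersection is $\{0\}$. For forms, $e(q_1,\dots,q_k)$ denotes the excess of their domains.

Enlarging the subspaces cannot increase the excess, and $e(L_1,L_2)=\operatorname{codim}(L_1+L_2)$. Transversality means that the natural map $X\to\prod_iX/L_i$ is onto. Equivalently, $\prod_iL_i$ and the diagonal span $X^k$.

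**Lemma 4.3.** *Suppose that forms $q_{i,n}$ converge to forms $q_i$, and that $\sum_iq_{i,n}\ge A_n$ with $A_n\to A$ in $L_s(X)$. Then*

$$\operatorname{ind}\Big(\sum_iq_i-A\Big)\le e(q_1,\dots,q_k).$$

*In particular, $\sum_iq_i\ge A$ if the domains of the $q_i$ are in general position.*

*Proof.* Put $L_i=\operatorname{dom}q_i$ and $L=\bigcap_iL_i$, and take $U_{i,n}$ as in Lemma 2.2(c). The subspaces $N_n=\bigcap_iU_{i,n}L_i$ satisfy

$$\dim N_n\ge\dim X-\sum_i\operatorname{codim}L_i=\dim L-e(q_1,\dots,q_k).$$

A subsequence of $(N_n)$ converges to a subspace $N\subset L$ obeying the same bound. If $h_n\in N_n$ and $h_n\to h$, then $q_{i,n}(h_n)\to q_i(h)$ for every $i$. Hence $\sum_iq_i-A$ is nonnegative on $N$, and the estimate follows. If $L=\{0\}$, the inequality $\sum_iq_i\ge A$ is trivial. $\square$

**Definition 4.4.** A subspace $V\subset X$ is *neutral* for $f$ at $x$ if

(N1) $x^*\perp V$ for all $(x^*,q)\in\mathcal Q_\infty f(x)$;

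(N2) $q(v+h)=q(v)$ for all $(0,q)\in\mathcal Q_\infty f(x)$, $v\in X$ and $h\in V$.

By (6), a neutral subspace lies in the domain of every form occurring in $\mathcal Qf(x)$ or $\mathcal Q_\infty f(x)$.

**Examples.** (a) The subspace $\{0\}$ is always neutral.

(b) Suppose that $f$ is finite near $x$ and that its partial gradient $\nabla_Vf$ along $V$ exists and is $K$-Lipschitz on a neighborhood of $x$ in $X$. Then $V$ is neutral.

To see this, let $(u^*,q)\in\mathcal Jf(u)$ with $u$ near $x$. The projection of $u^*$ onto $V$ is $\nabla_Vf(u)$, which is bounded. This gives (N1). Integrating $\nabla_Vf$ from $u+tv$ to $u+tv+th$ shows that $\Delta_tf(u,u^*)$ satisfies, for small $t$, the inequality

$$\varphi(v+h)\le\varphi(v)+K(2\|v\|+\|h\|)\|h\|\qquad(v\in X,\ h\in V)\tag{9}$$

on any given bounded set. Such an inequality passes to epi-limits, by translating a recovery sequence for $v$ by $h$. So $q$ satisfies (9), and the forms in $\mathcal Q_\infty f(x)$ satisfy it with $K=0$. This gives (N2).

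Semialgebraic functions have many neutral subspaces without any assumption of smoothness.

**Proposition 4.5.** *Let $f$ be l.s.c. and semialgebraic on $X$. Every finite semialgebraic partition of $\operatorname{dom}f$ has a finite refinement into smooth semialgebraic manifolds $M$ such that $T_xM$ is neutral for $f$ at every $x\in M$.*

We use the following standard facts [3], [8]. Sets defined by first order formulas from semialgebraic data are semialgebraic. A semialgebraic multimap with nonempty values has a semialgebraic selection. A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$. Finitely many semialgebraic sets and maps admit a compatible decomposition into smooth cells. We also need a known parametric limit lemma (compare [14]), whose proof we recall.

**Lemma 4.6.** *Let $W\subset\mathbb R^m$ be an open ball and let $\phi:W\times(0,t_0)\to\mathbb R^N$ be semialgebraic. Suppose that $\phi(s,t)$ has a finite limit $\phi_0(s)$ as $t\downarrow0$, for each $s$. After replacing $W$ by some smaller ball and decreasing $t_0$, the maps $\phi$ and $\phi_0$ are $C^1$, and $\phi(\cdot,t)\to\phi_0$ uniformly together with first derivatives.*

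*Proof.* It suffices to treat $N=1$. By cell decomposition, we can shrink the domain so that $\phi$ is $C^2$ and each of $\partial_t\phi$, $\partial_t\partial_{s_j}\phi$ has constant sign. Then $\phi$ and the $\partial_{s_j}\phi$ are monotone in $t$. Their limits are semialgebraic, so after shrinking $W$ each limit is either finite and continuous or identically $+\infty$ or $-\infty$. By Dini's theorem, the convergence is uniform on a smaller closed ball. Since $\phi_0$ is finite, the mean value theorem excludes an infinite limit of $\partial_{s_j}\phi$. $\square$

*Proof of Proposition 4.5.* Represent a form $B+\delta_L$ by $B$ and the orthogonal projection onto $L$. Epi-convergence is equivalent to locally uniform convergence of the distance functions to the epigraphs [18, Chapters 4 and 7]. It is therefore described by the pseudometric

$$\rho(\varphi,\psi)=\sup_{z\in X\times\mathbb R}\min\big\{(1+\|z\|^2)^{-1},\ |d(z,\operatorname{epi}\varphi)-d(z,\operatorname{epi}\psi)|\big\}.$$

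Consequently the graphs of $\mathcal Jf$ and $\mathcal Q_\infty f$ are defined by first order formulas and are semialgebraic.

Let $M\subset\operatorname{dom}f$ be a smooth semialgebraic manifold of dimension $m\ge1$. It is enough to show that the points $x\in M$ where $T_xM$ is not neutral form a set of dimension less than $m$. One then removes the closure of that set from $M$, partitions the removed part into manifolds, and proceeds by induction on dimension.

Suppose the contrary. Then one of (N1), (N2) fails throughout an open part of $M$. Parametrize a smaller open part by a smooth semialgebraic chart $s\mapsto x(s)$ on a ball $W\subset\mathbb R^m$. Select semialgebraic witnesses $(x^*(s),q_s)\in\mathcal Q_\infty f(x(s))$ of the failure.

*Step 1: a family of jets.* Let $\sigma(s,t)$ be the infimum of

$$\|u-x(s)\|+|f(u)-f(x(s))|+\|tu^*-x^*(s)\|+\rho(tq',q_s)$$

over all $u$ and $(u^*,q')\in\mathcal Jf(u)$. By definition of the singular bundle, $\liminf_{t\downarrow0}\sigma(s,t)=0$. Since $\sigma(s,\cdot)$ is semialgebraic, its limit is $0$. Select $(u,u^*,q')(s,t)$ semialgebraically so that the displayed expression is less than $\sigma(s,t)+t$, and put $w(s,t)=tu^*(s,t)$. By Lemma 4.6, we may assume that

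$$u(\cdot,t)\to x(\cdot),\qquad f(u(\cdot,t))\to f(x(\cdot)),\qquad w(\cdot,t)\to x^*(\cdot)\quad\text{in }C^1(W).$$

Since $u^*(s,t)$ is a Fréchet subgradient of $f$ at $u(s,t)$, for every $\zeta\in\mathbb R^m$ we have

$$t\,\partial_s(f\circ u)\,\zeta=(w\,|\,\partial_su\,\zeta).\tag{10}$$

Letting $t\downarrow0$ gives $x^*(s)\perp T_{x(s)}M$. So the failing property is (N2). Thus $x^*(s)=0$ for all $s$, and there is a semialgebraic selection $v(s)$ such that

$$q_s(v(s)+h)>q_s(v(s))\quad\text{for some }h\in T_{x(s)}M.\tag{11}$$

Here we have replaced $(v,h)$ by $(v+h,-h)$ if necessary. In particular, $q_s(v(s))$ is finite.

*Step 2: a common step length.* Select $\tau_0(s,t)\in(0,t)$ semialgebraically so that, at the jet chosen for $(s,t)$,

$$\rho\big(t\Delta_\tau f(u,u^*),\,tq'\big)<t\qquad\text{for }0<\tau\le\tau_0(s,t).$$

After shrinking the domain, $\tau_0$ is continuous on $\overline W\times(0,t_0)$. Put $\tau(t)=\min_{s\in\overline W}\tau_0(s,t)>0$ and

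$$D_{s,t}=t\,\Delta_{\tau(t)}f\big(u(s,t),u^*(s,t)\big).$$

Then $D_{s,t}\to q_s$ as $t\downarrow0$, for every $s$. Select $v(s,t)$ semialgebraically so as to minimize $\|v-v(s)\|+|D_{s,t}(v)-q_s(v(s))|$ to within $t$. Then

$$v(s,t)\to v(s),\qquad D_{s,t}(v(s,t))\to q_s(v(s)).$$

By Lemma 4.6, we may assume that both limits are uniform and continuous in $s$.

*Step 3: moving along $M$.* Fix $s\in W$ and a vector $h=x'(s)\zeta$ satisfying (11). Write $\tau=\tau(t)$ and $\tilde s=s+\tau\zeta$. Let $u,w$ be the values at $(s,t)$, and $\tilde u,\tilde w,\tilde v$ the values at $(\tilde s,t)$. Then

$$z_t:=\tau^{-1}(\tilde u-u)+\tilde v\to h+v(s).$$

Since $u+\tau z_t=\tilde u+\tau\tilde v$, we have the identity

$$D_{s,t}(z_t)=D_{\tilde s,t}(\tilde v)+\frac2\tau(\tilde w-w\,|\,\tilde v)+\frac2{\tau^2}\big(tf(\tilde u)-tf(u)-(w\,|\,\tilde u-u)\big).$$

The first term tends to $q_s(v(s))$. The second tends to $0$, because $\partial_sw(\cdot,t)\to0$ uniformly. By (10), the third equals

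$$\frac2{\tau^2}\int_0^\tau\big(w(s+r\zeta,t)-w(s,t)\,\big|\,\partial_su(s+r\zeta,t)\zeta\big)\,dr,$$

and it tends to $0$ for the same reason. The lower inequality now gives $q_s(v(s)+h)\le q_s(v(s))$, contradicting (11). $\square$

## 5. THE MAIN RESULTS

We treat sums first. The rule for compositions will then follow by passing to the graph.

**Theorem 5.1.** *Let $f_1,\dots,f_k$ be l.s.c. near $x$ and finite at $x$, and let $f=\sum_if_i$. Assume:*

(S) *if $(x_i^*,q_i)\in\mathcal Q_\infty f_i(x)$, $\sum_ix_i^*=0$ and $\operatorname{ind}\sum_iq_i\le e(q_1,\dots,q_k)$, then $x_i^*=0$ and $q_i\ge0$ for all $i$;*

(G) *if $(x_i^*,q_i)\in\mathcal Qf_i(x)$, then the domains of $q_1,\dots,q_k$ are in general position.*

*Then*

$$\bar\partial^2f(x)\subset\bar\partial^2f_1(x)+\dots+\bar\partial^2f_k(x).\tag{12}$$

*More precisely, for each $(x^*,A)\in\bar\partial^2f(x)$ there are $(x_i^*,q_i)\in\mathcal Qf_i(x)$ with*

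$$\sum_ix_i^*=x^*,\qquad\sum_iq_i\ge A.\tag{13}$$

*For a given $x^*$, condition (G) is needed only for families with $\sum_ix_i^*=x^*$.*

Before the proof we draw two consequences.

**Corollary 5.2.** *Let $f_1,\dots,f_k$ be l.s.c. near $x$ and finite at $x$, and let $V_i$ be neutral for $f_i$ at $x$. If $V_1,\dots,V_k$ are transversal, then (S), (G) and (12) hold.*

*Proof.* The domain of each form in either bundle of $f_i$ contains $V_i$. So all excesses in (S) and (G) vanish, and (G) holds.

In the situation of (S), we have $x_i^*\in V_i^\perp$ and $\sum_ix_i^*=0$, so every $x_i^*$ is zero. Also $\sum_iq_i\ge0$. Given $i$ and $v\in X$, transversality provides $h$ with $h-v\in V_i$ and $h\in V_j$ for $j\ne i$. By (N2), $q_i(v)=\sum_jq_j(h)\ge0$. $\square$

By Example (b), the sum rule thus holds for two finite l.s.c. functions having Lipschitz partial gradients along subspaces $V_1,V_2$ with $V_1+V_2=X$. The choice $V_1=\{0\}$, $V_2=\dots=V_k=X$ in the corollary recovers [12, Corollary 5.3].

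**Corollary 5.3.** *Let $f_1,\dots,f_k$ be l.s.c. and semialgebraic on $X$. For $a\in X^k$ put $f_a=\sum_if_i(\cdot+a_i)$. There is a semialgebraic set $E\subset X^k$ with $\dim E<\dim X^k$ such that, for every $a\notin E$ and every $x\in\operatorname{dom}f_a$, the translated functions satisfy (S) and (G) at $x$, and*

$$\bar\partial^2f_a(x)=\bar\partial^2f_1(x+a_1)+\dots+\bar\partial^2f_k(x+a_k).$$

*Proof.* Let $Z=X\times\mathbb R\times X\times L_s(X)$, let $\pi:Z\to X$ be the first projection, and put

$$\Gamma_i=\{(u,f_i(u),u^*,A):\ (u^*,A)\in\partial^2_-f_i(u)\}.$$

Hardt's theorem [3, Theorem 9.3.2] says that a continuous semialgebraic map is topologically trivial over each piece of a suitable finite semialgebraic partition of its target, compatibly with finitely many given semialgebraic subsets. Apply it to the projection $\operatorname{dom}f_i\times Z\to\operatorname{dom}f_i$ and the subsets $\operatorname{dom}f_i\times\Gamma_i$ and $\{(w,z):\pi z=w\}$. For each piece $M$ and each $\bar w\in M$, we obtain a continuous map $H:M\times Z\to Z$ with

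$$H(\bar w,z)=z,\qquad H(M\times\Gamma_i)\subset\Gamma_i,\qquad\pi H(w,z)=w\ \text{ whenever }\pi z=\bar w.\tag{14}$$

Refine these partitions by Proposition 4.5. For each choice of pieces $M_1,\dots,M_k$, consider the map

$$M_1\times\dots\times M_k\times X\to X^k,\qquad(w,x)\mapsto(w_1-x,\dots,w_k-x).$$

Let $E$ be the union of the sets of critical values of these finitely many maps. By the semialgebraic Sard theorem [3, Theorem 9.6.2], $E$ is semialgebraic and $\dim E<\dim X^k$.

Let $a\notin E$ and $x+a_i\in M_i$ for all $i$. The tangent spaces $T_{x+a_i}M_i$ are transversal, so Corollary 5.2 gives (S), (G) and the inclusion $\subset$.

For the reverse inclusion, translate the functions so that $a=0$. Let $(x_i^*,A_i)\in\bar\partial^2f_i(x)$, and choose $z_{i,n}\in\Gamma_i$ tending to $z_i=(x,f_i(x),x_i^*,A_i)$. Take $H_i$ as in (14) with $\bar w=x$. Put

$$\Psi(w)=(w_i-w_1)_{i\ge2},\qquad\Psi_n(w)=\Psi\big((\pi H_i(w_i,z_{i,n}))_i\big).$$

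Then $\Psi_n\to\Psi$ uniformly on compact subsets of $\prod_iM_i$. By transversality, the restriction of $\Psi$ to $\prod_iM_i$ is a submersion at $(x,\dots,x)$. It therefore has a continuous right inverse $\gamma$ on a closed ball about $0$, with $\gamma(0)=(x,\dots,x)$.

Let $\varepsilon_n\to0$ be the maximum of $\|b-\Psi_n(\gamma(b))\|$ on this ball. For large $n$, the map $b\mapsto b-\Psi_n(\gamma(b))$ sends the closed ball of radius $\varepsilon_n$ into itself. Brouwer's theorem then gives $w^n\to(x,\dots,x)$ with $\Psi_n(w^n)=0$.

The elements $H_i(w_i^n,z_{i,n})\in\Gamma_i$, $i=1,\dots,k$, have a common base point and converge to the $z_i$. A sum of Fréchet subjets at a common point is a Fréchet subjet of the sum. Hence $\sum_i(x_i^*,A_i)\in\bar\partial^2f_a(x)$. $\square$

*Proof of Theorem 5.1.* Let $(x^*,A)\in\bar\partial^2f(x)$. Apply Theorem 3.1, with tolerances tending to zero, to a sequence of Fréchet subjets defining $(x^*,A)$. In view of (1), we get $u_{i,n}\to_{f_i}x$ and $(u_{i,n}^*,q_{i,n})\in\mathcal Jf_i(u_{i,n})$ with

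$$\sum_iu_{i,n}^*\to x^*,\qquad\sum_iq_{i,n}\ge A_n,\qquad A_n\to A.$$

Put

$$r_n=\sum_i\big(\|u_{i,n}^*\|+\mu(q_{i,n})\big).$$

Suppose that $r_n\to\infty$ along a subsequence. By Lemma 2.2, we may assume that $r_n^{-1}(u_{i,n}^*,q_{i,n})$ converges to some $(v_i^*,p_i)\in\mathcal Q_\infty f_i(x)$, and that

$$\sum_i\big(\|v_i^*\|+\mu(p_i)\big)=1.\tag{15}$$

We have $\sum_iv_i^*=0$. Since $r_n^{-1}A_n\to0$, Lemma 4.3 gives $\operatorname{ind}\sum_ip_i\le e(p_1,\dots,p_k)$. By (S), all $v_i^*$ and $\mu(p_i)$ vanish, contrary to (15).

Hence $(r_n)$ is bounded, and we may assume that $(u_{i,n}^*,q_{i,n})\to(x_i^*,q_i)\in\mathcal Qf_i(x)$. Then $\sum_ix_i^*=x^*$. Condition (G) and Lemma 4.3 give $\sum_iq_i\ge A$, which proves (13). Finally, Lemma 2.5(a) provides $A_i\le q_i$ with $\sum_iA_i=A$, and $(x_i^*,A_i)\in\bar\partial^2f_i(x)$ by Proposition 2.4(b). $\square$

We now state the chain rule.

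**Theorem 5.4.** *Let $F:X\to Y$ be Lipschitz near $x$, and let $g$ be l.s.c. near $y=F(x)$ and finite at $y$. Assume:*

(S′) *if $(y^*,q)\in\mathcal Q_\infty g(y)$, $(0,c,T)\in\mathcal QF(y^*,x)$ and*

$$\operatorname{ind}(c+q\circ T)\le\operatorname{codim}(\operatorname{dom}q+T\operatorname{dom}c),$$

*then $y^*=0$, $q\ge0$ and $c\ge0$;*

(G′) *if $(y^*,q)\in\mathcal Qg(y)$ and $(x^*,c,T)\in\mathcal QF(y^*,x)$, then $\operatorname{dom}q+T\operatorname{dom}c=Y$ or $\operatorname{dom}(c+q\circ T)=\{0\}$.*

*Then for each $(x^*,A)\in\bar\partial^2(g\circ F)(x)$ there are $y^*\in Y$ and $T\in\partial F(x)$ such that, for every $\varepsilon>0$, one can find $B$ and $C$ with*

$$(y^*,B)\in\bar\partial^2g(y),\qquad(x^*,C)\in\bar D^2F(y^*,x),\qquad A-\varepsilon I=T^*BT+C.\tag{16}$$

*If all forms in $\mathcal Qg(y)$ are finite, one can take $\varepsilon=0$.*

*Proof.* Consider the functions $g_1,g_2$ of (4). By Proposition 2.4(d), each of the two bundles of $g_1$ at $(x,y)$ consists of the pairs $((0,y^*),\hat q)$, where $\hat q(h,h')=q(h')$ and $(y^*,q)$ lies in the corresponding bundle of $g$ at $y$. The bundles of $g_2$ are given by (8).

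The map $h\mapsto(h,Th)$ is an isomorphism from $\operatorname{dom}(c+q\circ T)$ onto $\operatorname{dom}(\hat q+c_T)$, and it identifies these two forms. Moreover,

$$e(\hat q,c_T)=\operatorname{codim}(\operatorname{dom}q+T\operatorname{dom}c).$$

Thus (S′) is condition (S) for $g_1,g_2$, and (G′) is condition (G) for the families whose first order parts have sum in $X\times\{0\}$.

Passing to the limit in (5) gives $((x^*,0),A\oplus0)\in\bar\partial^2(g_1+g_2)(x,y)$. By (13), there are $(y^*,q)\in\mathcal Qg(y)$ and $(x^*,c,T)\in\mathcal QF(y^*,x)$ with $c+q\circ T\ge A$. Lemma 2.5(b), Proposition 2.4(b) and (7) complete the proof. $\square$

**Corollary 5.5.** *Let $F$ be Lipschitz near $x$, and let $g$ be l.s.c. near $y=F(x)$ and finite at $y$. Suppose that $V$ is neutral for $g$ at $y$, that $F$ has a Lipschitz partial derivative $F'_U$ along a subspace $U$ near $x$, and that*

$$V+F'_U(x)U=Y.$$

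*Then (S′) and (G′) hold. In particular, if $g$ is $C^{1,1}$ near $y$, then (16) holds with $\varepsilon=0$ for every Lipschitz map $F$.*

*Proof.* Let $(x^*,c,T)\in\mathcal QF(y^*,x)$. Continuity of $F_U'$ gives $T|_U=F_U'(x)$. Apply the argument of Example (b) to the functions $y_n^*\circ F$ and pass to the limit. We find that $x^*-T^*y^*\perp U$ and that $c$ satisfies (9) along $U$ with a constant proportional to $\|y^*\|$. In particular $U\subset\operatorname{dom}c$. Since also $V\subset\operatorname{dom}q$, we have $\operatorname{dom}q+T\operatorname{dom}c=Y$ in both (S′) and (G′).

In the situation of (S′), the vector $y^*$ is orthogonal to $TU$ and to $V$, so $y^*=0$. Hence $c$ is invariant under translations by $U$, and $q$ under translations by $V$. Also $c+q\circ T\ge0$. Given $v\in Y$, choose $h\in U$ with $v-Th\in V$. Then $q(v)=c(h)+q(Th)\ge0$. Given $w\in X$, choose $h\in U$ with $T(w+h)\in V$. Then $c(w)=c(w+h)+q(T(w+h))\ge0$.

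For the last assertion take $V=Y$ and $U=\{0\}$. All forms in $\mathcal Qg(y)$ are then finite. $\square$

The corollary applies, for instance, to $(\xi,\eta)\mapsto g(\xi+G(\eta))$ for any l.s.c. function $g$ and any Lipschitz map $G$.

**Corollary 5.6.** *Let $g$ be l.s.c. and semialgebraic on $Y$, and let $F:X\to Y$ be locally Lipschitz and semialgebraic. For all $a$ outside a semialgebraic set of dimension less than $\dim Y$, the pair $g(\cdot+a)$, $F$ satisfies (S′) and (G′) at every $x$ with $g(F(x)+a)<\infty$.*

*Proof.* Apply Proposition 4.5 to $g$ and to $\delta_{\operatorname{gph}F}$. For pieces $M\subset Y$ and $N\subset X\times Y$, discard the critical values of the map $M\times N\to Y$, $(w,(u,v))\mapsto w-v$. For each remaining $a$, if $F(x)+a\in M$ and $(x,F(x))\in N$, the subspaces $X\times T_{F(x)+a}M$ and $T_{(x,F(x))}N$ are transversal. They are neutral for the functions (4) built from $g(\cdot+a)$ and $F$. Apply Corollary 5.2 and the identifications made in the proof of Theorem 5.4. $\square$

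## 6. COMPARISON WITH EARLIER WORK

We first recall the hypotheses of [12]. Fix any norm on the symmetric operators. A pair $(u^*,A)\in\partial_-^2f(u)$ is *efficient* if $\|A'\|\ge\|A\|$ whenever $(u^*,A')\in\partial_-^2f(u)$ and $A'\ge A$. The singular subjet $\partial^2_\infty f(x)$ consists of the limits of $\lambda_n(u_n^*,A_n)$, where $\lambda_n\downarrow0$ and the pairs are efficient at points $u_n\to_fx$. Theorem 5.1 of [12] proves (12) under the condition

(QA) if $(x_i^*,A_i)\in\partial^2_\infty f_i(x)$, $\sum_ix_i^*=0$ and $\sum_iA_i\ge0$, then $x_i^*=0$ and $A_i\ge0$ for all $i$.

**Proposition 6.1.** *Let $f_1,\dots,f_k$ be l.s.c. near $x$ and finite at $x$. Then (QA) implies (S) and (G). In fact, suppose (QA) holds, and let $L_i$ be the domain of a form in $\mathcal Qf_i(x)\cup\mathcal Q_\infty f_i(x)$, $i=1,\dots,k$. Then either at most one $L_i$ differs from $X$, or every $L_i$ is $\{0\}$ or $X$.*

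*Proof.* We first show that

$$(x^*,q)\in\mathcal Q_\infty f(x),\ B\le q\ \Longrightarrow\ (x^*,B')\in\partial_\infty^2f(x)\ \text{ for some }B'\text{ with }B\le B'\le q.\tag{17}$$

Let $\lambda_n(u_n^*,q_n)\to(x^*,q)$ as in Definition 4.1. By Lemma 2.2(b), there are $B_n\to B$ with $B_n\le\lambda_nq_n$. Let $B_n'$ have least norm in the closed set $\{B':B_n\le B'\le\lambda_nq_n\}$. By Proposition 2.4(a), the pair $(u_n^*,\lambda_n^{-1}B_n')$ is efficient. Since $\|B'_n\|\le\|B_n\|$, there is a cluster point $B'\ge B$, and recovery sequences show that $B'\le q$. This proves (17).

By (6), $(0,\delta_{L_i})\in\mathcal Q_\infty f_i(x)$ for every $i$. Suppose that $i\ne j$ and that $R\in L_s(X)$ satisfies $R[h]=0$ on $L_i\cup L_j$. Apply (17) to $R$ for $f_i$, to $-R$ for $f_j$, and to $0$ for the other functions. The resulting operators have nonnegative sum, so $B_i'\ge0$ by (QA). The positive semidefinite operators $B_i'$ and $B_i'-R$ both vanish on $L_i$ as quadratic forms. Hence both annihilate $L_i$, and $RL_i=\{0\}$.

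Now assume that $L_i\ne X$ and $L_j\ne X$. Choose nonzero vectors $a\perp L_i$ and $b\perp L_j$, and take $R[h]=2(a|h)(b|h)$. Then $RL_i=\{0\}$ gives $b\perp L_i$. As $b$ is orthogonal to both subspaces, we may repeat the argument with an arbitrary $a\in X$. This gives $L_i=\{0\}$. The last assertion follows, and so does general position.

In the situation of (S), general position of the domains now gives $\sum_iq_i\ge0$. By Lemma 2.5(a), there are $B_i\le q_i$ with $\sum_iB_i=0$. Then (17) and (QA) yield $x_i^*=0$ and $q_i\ge B_i'\ge0$. $\square$

For compositions, $D^2_\infty F(y^*,x)$ consists of the limits of $\lambda_n(u_n^*,C_n)$, where $\lambda_n\downarrow 0$, the pairs are efficient for $z_n^*\circ F$ at points $u_n\to x$, and $\lambda_nz_n^*\to y^*$. This is the normalization used in the proof of [12, Theorem 5.5]. Consider the condition

(QC) if $(y^*,B)\in\partial_\infty^2g(y)$, $(0,C)\in D_\infty^2F(y^*,x)$, $T\in\partial F(x)$ and $T^*BT+C\ge0$, then $y^*=0$ and $B=0$.

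When $F$ is $C^1$, this is the hypothesis of that theorem.

**Proposition 6.2.** *Let $F$ be Lipschitz near $x$, and let $g$ be l.s.c. near $y=F(x)$ and finite at $y$. Then (QC) implies (S′), (G′) and the finiteness of all forms in $\mathcal Qg(y)$. Consequently (16) holds with $\varepsilon=0$.*

*Proof.* Let $L$ be the domain of a form in either bundle of $g$ at $y$. By (6) and (17), there is $B\ge P_{L^\perp}$ with $(0,B)\in\partial^2_\infty g(y)$. Since $(0,0)\in D^2_\infty F(0,x)$, condition (QC) gives $B=0$. Thus $L=Y$, which proves finiteness and (G′).

In the situation of (S′), we now have $q=B\in L_s(Y)$ and $c\ge-T^*BT$. By (17), $(y^*,B)\in\partial_\infty^2g(y)$. The proof of (17), applied to the jets defining $c$, gives $C\ge-T^*BT$ such that $(0,C)$ is a limit of efficient pairs for functions $y_n^*\circ F$ with $y_n^*\to y^*$. By homogeneity, $(0,C)\in D_\infty^2F(y^*,x)$. So (QC) gives $y^*=0$ and $q=0$, whence $c\ge0$. $\square$

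Both implications are strict. The functions $|\xi|$ and $|\eta|$ on $\mathbb R^2$ have quadratic jets at the origin whose domains are the two coordinate axes. By Proposition 6.1 they violate (QA), although Corollary 5.2 applies to them. Likewise, $g=|\cdot|$ and $F=\mathrm{id}$ on $\mathbb R$ violate (QC) at $0$, although Corollary 5.5 applies. Translating the functions only moves the point of failure. Hence (QA) and (QC) are not generic in the sense of Corollaries 5.3 and 5.6.

The next result shows that every configuration of subspaces excluded by (G) gives rise to a counterexample.

**Proposition 6.3.** *Suppose that $L_1,\dots,L_k$ are not in general position. After renumbering, there is a $C^2$ diffeomorphism $\Phi$ of $X$, agreeing with the identity to second order at $0$, such that the functions*

$$f_1=d(\Phi(\cdot),L_1),\qquad f_i=d(\cdot,L_i)\quad(i>1)$$

*satisfy (S) at $0$ but violate (12), even if the right side of (12) is replaced by its closure.*

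*Proof.* Choose a unit vector $w\in\bigcap_iL_i$ and vectors $v_i\perp L_i$ with $\|v_i\|\le1$, $\sum_iv_i=0$ and $v_1\ne0$. Put $\theta(s)=s^5\sin(1/s)$, $\theta(0)=0$, and

$$\Phi(u)=u-\theta((w|u))\,v_1.$$

Since $w\perp v_1$, this is a diffeomorphism with the stated property. Near $0$, each $f_i$ is a maximum of $C^2$ functions with uniformly bounded first and second derivatives. So $\|u^*\|$ and $\mu(q)$ are bounded on its quadratic jets there, and (S) holds.

By Taylor's formula, composition with $\Phi$ does not change the limiting subjet at $0$. The function $d(\cdot,L_i)$ is constant in the direction $w$. Hence $A_i[w]\le0$ for every $(x_i^*,A_i)\in\bar\partial^2f_i(0)$.

On the other hand, $f=\sum_if_i$ satisfies

$$f(u)\ge\Big|(v_1|\Phi(u))+\sum_{i>1}(v_i|u)\Big|=\|v_1\|^2\,|\theta((w|u))|.$$

It vanishes at $u_n=w/(n\pi)$, and $1/(n\pi)$ is a simple zero of $\theta$. So the operator $A$ with $A[h]=(w|h)^2$ satisfies $(0,A)\in\partial_-^2f(u_n)$. Therefore $(0,A)\in\bar\partial^2f(0)$, while $A[w]=1$. $\square$

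Thus no sufficient condition for (12) that is unchanged by such diffeomorphisms of the summands can accept distance functions to subspaces not in general position. Three further examples mark the limits of our results.

**Examples.** (c) *Condition (S) cannot be omitted.* On $\mathbb R$ take $f_1=|\cdot|^{3/2}$ and $f_2=-f_1$. Both $\bar\partial^2f_2(0)$ and $\mathcal Qf_2(0)$ are empty. So (G) holds and (12) fails.

(d) *The error in (16) cannot be omitted.* Take $g=|\cdot|$ and $F(\xi,\eta)=\eta$, a case covered by Corollary 5.5. For $A[(\xi,\eta)]=2\xi\eta$ we have $(0,A)\in\partial_-^2(g\circ F)(0)$. Since $F$ is linear, every $C$ in its cojet satisfies $C\le0$. But no number $B$ satisfies $2\xi\eta\le B\eta^2$ for all $\xi,\eta$.

(e) *Continuity of $F$ is not enough, even for a polynomial $g$.* Take $F(u)=(s,s^2)$ with $s=u^{1/3}$, and $g(y)=y_1^2-y_2$. Then $g\circ F=0$, and (16) at $0$ would require $y^*=(0,-1)$. For $z^*$ near $y^*$, the function $\psi=z^*\circ F$ has no Fréchet subjet at $0$. For $u\ne0$,

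$$\psi''(u)=\frac{2z_2^*}{9s^4}-\frac{2\psi'(u)}{3s^3},$$

which tends to $-\infty$ when $u\to0$, $z^*\to y^*$ and $\psi'(u)$ stays bounded. Hence $\bar D^2F(y^*,0)=\emptyset$.

The closest later work on limiting subjets is that of Eberhard and Wenczel [10], whose rules rest on a qualification condition for a modified singular subjet. We claim no implication between their condition and ours. To our knowledge, neither the chain rules with Lipschitz inner maps nor the generic rules of Corollaries 5.3 and 5.6 have appeared for limiting subjets.

Several of our tools come from elsewhere. Generalized quadratic forms and their bundles are due to Rockafellar [16], [17]. They are developed for prox-regular functions in [13], and Gfrerer and Outrata [11] use them for composite problems with a $C^2$ inner map. Bounding an index by a corank through a limit of subspaces, as in Lemma 4.3, is an idea from the theory of abnormal extremal problems [2]. Property (N1) for strata is part of the projection formula of Bolte, Daniilidis, Lewis and Shiota [4], and our proof of (N2) follows the wing method of stratification theory [14]. The use of Sard's theorem to obtain qualification conditions for generic semialgebraic problems follows Drusvyatskiy, Ioffe and Lewis [9].
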